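\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\title{\bfseries A Type Hierarchy for the Informational Dispersion\\of Symmetric Binary Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The dispersion of a memoryless source is a fluctuation of its type. We ask whether the same is true of the symmetric binary Markov source with flip probability $0<p<1/2$ under Hamming distortion. At distortions $D$ where the rate--distortion function is differentiable, we compare the limiting tilted-information variance $V(D)$ with the part $V_k(D)$ explained by the Markov type of order $k$. We prove that $V$ never exceeds the source varentropy rate. Equality holds, and the number of flips explains all of $V$, exactly up to Gray's critical distortion. As $D\to1/2$, $V(D)$ is asymptotic to an explicit multiple of $(1-2D)^3$, and order $k$ explains the fraction $1-(1-k/L)_+^3+o(1)$ for an explicit length $L$ proportional to $1/(1-2D)$. No finite order explains all of $V$ when $p\le1/4$ and $D(1-D)>p^2$, or when $p>1/4$ and $D$ is near $1/2$. Whenever an order falls short, the type covering lemma fails at that order by an exponential factor. Orders four and higher remain undecided on an interval above the critical distortion.
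\end{abstract}

\section{Introduction}
Two paths of a symmetric binary Markov chain with the same number of flips are equally likely, and a lossless code can treat them alike. A lossy code may prefer one of them. Two adjacent flips can be erased at the cost of one error, while two distant flips cannot. How much of the fluctuation in lossy description length can be read from the number of flips, or from the frequencies of longer words?

For a memoryless source the type accounts for everything. The tilted information of a word is a sum over its letters, and the variance of one term is the dispersion \cite{kv}. Ingber and Kochman \cite{ik} express this variance through the derivative of the rate--distortion function with respect to the source law. Their argument uses the type covering lemma: a type class can be covered by distortion balls at the rate--distortion function of its type \cite{berger,csiszar}.

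Let $X$ be the stationary symmetric chain with flip probability $0<p<1/2$. Let $R(D)$ be its rate--distortion function under Hamming distortion, and let $J_n$ be the tilted information of its first $n$ symbols. Call $D\in(0,1/2)$ \emph{regular} if $R$ is differentiable there. By convexity, all but countably many distortions are regular. Krishnamachari \cite[Thm.~8]{k} proves that
\[
 V(D)=\lim_{n\to\infty}\frac1n\Var J_n
\]
exists and is positive at every regular $D$, and conjectures that it is the operational dispersion. We study this \emph{informational dispersion} and do not use the conjecture. Information is measured in nats, and we write
\[
 \rho=1-2p,\qquad \Lambda=\ln\frac{1-p}{p},\qquad \nu=p(1-p)\Lambda^2,\qquad
 D_c=\frac12\Bigl(1-\frac{2\sqrt\rho}{1+\rho}\Bigr).
\]
Up to Gray's critical distortion $D_c$, the variable $J_n$ is affine in the number of flips and $V$ equals the varentropy rate $\nu$ \cite{gray,k}.

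\paragraph{The type construction.}
The \emph{type of order $k$}, denoted $T_k$, lists the number of occurrences of each word of length $k+1$ in $X_1^n$. The best estimate of $J_n$ from these counts has limiting variance
\begin{equation}
 V_k(D)=\lim_{n\to\infty}\frac1n\Var\E[J_n\mid T_k].\label{eq:Vk}
\end{equation}
We call $V_1,V_2,\ldots$ the \emph{type hierarchy}. Does it reach $V$, and which order is needed?

\paragraph{Results.}
All limits below are at regular distortions, and Table~\ref{tab:results} collects the answers. The hierarchy increases to $V$, and its first level is the Markov analogue of the Ingber--Kochman formula (Theorem~\ref{thm:types}). That level controls the whole variance through $V\le\sqrt{\nu V_1}\le\nu$ (Theorem~\ref{thm:ceiling}). Near zero rate we determine $V$, and the share of every level, to leading order (Theorem~\ref{thm:low}). There each fixed order explains a vanishing share. Theorem~\ref{thm:finite} shows that the first three levels equal $V$ only for $D\le D_c$, and gives ranges where no level does. A shortfall also has a first-order consequence. Some source with the same law on $k+1$ symbols is then strictly harder to compress than the chain, so type covering fails (Theorem~\ref{thm:cover}).

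\begin{table}[htbp]\centering\small
\caption{The type hierarchy at regular distortions. The constant $c_0>0$ is absolute.}\label{tab:results}
\begin{tabularx}{\linewidth}{@{}l l X@{}}\toprule
Source & Distortion & Conclusion\\\midrule
$0<p<1/2$ & $D\le D_c$ & $V_1=V=\nu$ (known \cite{k}).\\
$0<p<1/2$ & $D>D_c$ & $V_3<V<\nu$.\\
$0<p<1/2$ & $D\to1/2$ & $V\sim c_p(1-2D)^3$ and $V_k/V=1-(1-k/L)_+^3+o(1)$.\\
$0<p\le1/4$ & $D(1-D)>p^2$ & $V_k<V$ for every $k$.\\
$1/4<p<1/2$ & $1-2D\le c_0\sqrt\rho$ & $V_k<V$ for every $k$.\\\bottomrule
\end{tabularx}
\end{table}

\paragraph{Relation to prior work.}
The closest work is \cite{k}. From it we take the comparison of optimal scores across a cut and the doubling argument for convergence. Its proof of positivity uses the covariance of the score with the number of flips, which suggested our question. Near zero rate it gives a lower bound on $V$ of order $(1-2D)^8$. It also observes that words with equally many flips can have different tilted information in short blocks. Such differences could be boundary effects, and so do not decide whether $V_1<V$.

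Kostina \cite{kostina} relates a tight Shannon lower bound to equality of dispersion and varentropy. For Gaussian sources with memory, reverse water-filling gives the dispersion explicitly \cite{tian,tasci}, and the analogue of $V\le\nu$ can be read from that formula. No such formula is available for the binary chain above $D_c$.

Several tools are classical. We use the orthogonal expansion behind the Efron--Stein inequality \cite{es}, Lindeberg's replacement method \cite{chatterjee}, and Anderson's inequality \cite{anderson}. Appendix~\ref{app:local} passes from a variational principle to Gibbs conditional laws in the spirit of Lanford and Ruelle \cite{lr}. The algebraic constraints on finitely dependent Markov chains, which lie behind Section~\ref{sec:periodic}, were studied in \cite{agk,matus}.

\section{Block scores, flips, and cuts}\label{sec:setup}
\subsection{The score at a fixed multiplier}
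Symbols take values $\pm1$, so the Hamming distance is $(n-x\cdot y)/2$. We write $P$ for the source law and its marginals, and $\|\cdot\|$ for the norm of $L^2(P)$. For $h>0$ and a law $q$ on reproduction words, put
\[
 Z_q(x)=\sum_yq(y)e^{hx\cdot y},\qquad x\in\mathbb R^n.
\]
Let $q_n$ maximize $\E\ln Z_q(X_1^n)$. We call $G_n=\ln Z_{q_n}$ the \emph{score}. The following facts hold for any positive source law \cite{blahut}, \cite[Sec.~2.3]{k}. The maximizer is unique. The value $\E G_n$ is the maximum of $h\,\E X\cdot Y-I(X;Y)$ over channels, attained by
\[
 \pi_n(x,y)=P(x)q_n(y)e^{hx\cdot y-G_n(x)}.
\]
Optimality is equivalent to the \emph{column test}
\begin{equation}
 \E\,e^{hX\cdot y-G_n(X)}\le1\quad\text{for all $y$, with equality if $q_n(y)>0$}.\label{eq:kkt}
\end{equation}
In particular $\E[Z_q/Z_{q_n}]\le1$ for every $q$. For our source, uniqueness makes $q_n$ invariant under complement, so $G_n$ is even.

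Product laws show that $\E G_n$ is superadditive. Hence $\phi(h)=\lim\E G_n/n=\sup\E G_n/n$ exists. It is convex, and
\[
 R(D)=\max_{h\ge0}\,[h(1-2D)-\phi(h)].
\]
At a regular $D$ the maximizer $h(D)$ is unique and positive. Moreover $J_n$ is a constant minus $G_n$, evaluated at a multiplier $h_n\to h(D)$ \cite[proof of Thm.~8, with $\tau=2h$]{k}.

Put $z=\tanh h$ and $\delta=(1-z)/2$. Applying \eqref{eq:kkt} to a word of the support with one symbol changed gives $\E[e^{-2hX_iY_i}\mid Y]\le1$. This is equivalent to $\E[X_iY_i\mid Y]\ge z$. Consequently
\begin{equation}
 \tanh h(D)\le1-2D,\qquad\text{that is,}\qquad D\le\delta.\label{eq:delta}
\end{equation}

\subsection{Expansion in the flips}
The flips $B_i=\one\{X_i\ne X_{i+1}\}$ are independent Bernoulli$(p)$ variables, and every even function of $X_1^n$ depends only on them. Put $\xi_i=(B_i-p)/\sqrt{p(1-p)}$ and $\chi_S=\prod_{i\in S}\xi_i$. These products are orthonormal, and we write $G_n=\sum_S\hat G_n(S)\chi_S$.

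The \emph{span} of a nonempty set is $\max S-\min S+1$. Let $\Pi_k$ be the projection onto the $\chi_S$ with $1\le\spn S\le k$, so that $\Pi_\infty G_n=G_n-\E G_n$. A \emph{shape} is a finite set with $\min S=1$. For a shape and a finite $k$, define
\[
 a_n(S)=\frac1n\sum_i\hat G_n(S+i),\qquad N_S=\sum_i\chi_{S+i},\qquad
 \Phi_{n,k}=\sum_{\spn S\le k}a_n(S)N_S.
\]
The first two sums run over the translates inside $\{1,\ldots,n-1\}$, and the last runs over shapes.

\subsection{What one cut can change}
For $1\le i<n$, let
\[
 \Delta_i=G_i(X_1^i)+G_{n-i}(X_{i+1}^n)-G_n(X_1^n),\qquad
 g_i=G_n|_{B_i=0}-G_n|_{B_i=1},\qquad\gamma_i=\E g_i.
\]
The cut lemma of \cite{k} gives $\E\Delta_i^2\le\rho$. We need a bound that vanishes with $h$, and a sharp bound for $g_i$. Define $\beta>0$ by
\[
 \beta^2=\rho\min\{\Lambda,\ 2h^2/(1-\rho)^2\}.
\]

\begin{lemma}[One cut]\label{lem:cut}
We have $\E g_i^2\le\Lambda\gamma_i$, $\ \E\Delta_i^2\le\beta^2$, and $0\le-\E\Delta_i\le\beta^2/2$.
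\end{lemma}
\begin{proof}
Drop the index $i$. Let $P'$ be the source in which the flip at the cut is fair. The two pieces are then independent, and the product of their optimal laws passes the column test. As in \cite[App.~B.1]{k}, the two column tests give
\begin{equation}
 \E_Pe^{\Delta}\le1,\qquad\E_{P'}e^{-\Delta}\le1.\label{eq:two}
\end{equation}
Write $\Delta^0,\Delta^1$ for the values of $\Delta$ at the two values of this flip, so that $g=\Delta^1-\Delta^0$. With $s=1/\cosh(\Lambda/2)=2\sqrt{p(1-p)}$,
\[
 \bigl((1-p)e^{\Delta^0}+pe^{\Delta^1}\bigr)\frac{e^{-\Delta^0}+e^{-\Delta^1}}2
 =\frac{1+s\cosh(g-\Lambda/2)}2=\psi\bigl((g-\Lambda/2)^2\bigr)^2,
\]
where
\[
 \psi(t)=\Bigl(\frac{1-s}2+s\cosh^2\frac{\sqrt t}2\Bigr)^{1/2}.
\]
The function $\cosh(\sqrt t/2)$ has a power series with positive coefficients, and $u\mapsto((1-s)/2+su^2)^{1/2}$ is convex and increasing for $u\ge0$. Thus $\psi$ is convex and strictly increasing, with $\psi(\Lambda^2/4)=1$. Cauchy--Schwarz and \eqref{eq:two} give $\E\psi((g-\Lambda/2)^2)\le1$. Jensen's inequality then gives $\E(g-\Lambda/2)^2\le\Lambda^2/4$, which is the first claim. It implies $0\le\gamma\le\Lambda$.

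By \eqref{eq:two}, $\E_P\Delta\le0\le\E_{P'}\Delta$, and these means differ by $\rho\gamma/2$. Also
\[
 \E_P(e^\Delta-1-\Delta)+\E_{P'}(e^{-\Delta}-1+\Delta)\le\rho\gamma/2.
\]
Both integrands are nonnegative, their sum is at least $\Delta^2$, and $P\le2P'$. Hence $\E_P\Delta^2\le\rho\gamma$.

It remains to show $\gamma\le2h^2/(1-\rho)^2$. Generate the chain outward from sites $i$ and $i+1$. At each step copy the preceding symbol with probability $\rho$, and otherwise draw a fair sign. Then $X=a+X_iv+X_{i+1}v'$, where $(a,v,v')$ is independent of $(X_i,X_{i+1})$. The vectors $v,v'$ are independent indicators of intervals of mean length at most $1/(1-\rho)$. The number $\gamma$ is half the expected mixed difference of $G_n$ in these two signs. A mixed derivative $\partial_v\partial_{v'}G_n$ is a covariance of $hv\cdot Y$ and $hv'\cdot Y$, so it is at most $h^2|v|_1|v'|_1$. Integration over $[-1,1]^2$ gives the bound.
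\end{proof}

\begin{lemma}[Limits and homogeneity]\label{lem:limits}
\leavevmode
\begin{enumerate}
\item[(a)] For $1\le k\le\infty$ there is a function $\cV_k(h)$, continuous in $(p,h)$, with
\[
 \bigl|\,\|\Pi_kG_n\|/\sqrt n-\sqrt{\cV_k(h)}\,\bigr|\le3\beta/\sqrt n.
\]
If $\cV_k(h)=\cV_\infty(h)$, then $\|(\Pi_\infty-\Pi_k)G_n\|\le3\beta$ for all $n$.
\item[(b)] $\|(\Pi_\infty-\Pi_k)G_n\|^2\le\beta^2n/k$.
\item[(c)] For finite $k$, $\|\Pi_kG_n-\Phi_{n,k}\|\le2\beta$. Also $|a_n(S)|\le6\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\Pi$ be $\Pi_k$ or $\Pi_\infty-\Pi_k$, and put $s_n=\|\Pi G_n\|$. The projected scores of the two sides of a cut are orthogonal. Lemma~\ref{lem:cut} therefore gives $|s_{i+j}-(s_i^2+s_j^2)^{1/2}|\le\beta$. The doubling argument of \cite[App.~B.1]{k} shows that, for any nonnegative sequence with this property, $s_n/\sqrt n$ has a limit and lies within $(1+\sqrt2)\beta/\sqrt n$ of it. Continuity follows from uniqueness of $q_n$ and uniform convergence.

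(b) If $\min S\le i\le\max S$, the coefficient of $\chi_S$ in $\Delta_i$ is $-\hat G_n(S)$. Thus $\sum_S\spn(S)\hat G_n(S)^2\le\sum_i\E\Delta_i^2\le\beta^2n$.

(c) Form a vector $\mathbf a_n$ whose entry $i\in\{0,\ldots,n-1\}$ lists $\hat G_n(S+i)$ for all shapes of span at most $k$. Put zero for translates that do not fit. Cutting at $t$ and at $n-t$ shows that $\mathbf a_n$ lies within Euclidean distance $\beta$ of each of the concatenations $(\mathbf a_t,\mathbf a_{n-t})$ and $(\mathbf a_{n-t},\mathbf a_t)$. These are cyclic rotations of each other. Hence $\mathbf a_n$ is within $2\beta$ of each of its own rotations, and so of their average. This is the first bound. Since $G_1$ is constant, (a) gives $|a_n(S)|\le\|\Pi_\infty G_n\|/\sqrt n\le6\beta$.
\end{proof}

\section{The type hierarchy and a varentropy ceiling}
Part (a) of Lemma~\ref{lem:limits} gives $V(D)=\cV_\infty(h(D))$. The finite spans give the levels of the hierarchy.

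\begin{theorem}[Type hierarchy]\label{thm:types}
At a regular $D$, the limit \eqref{eq:Vk} exists and equals $\cV_k(h(D))$. The sequence $V_k$ is nondecreasing, and
\[
 0\le V(D)-V_k(D)\le\frac{\rho\Lambda}k,\qquad
 V_1(D)=p(1-p)\Bigl(\frac{\partial R}{\partial p}\Bigr)^2.
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:types} shows that $\|\E[G_n\mid T_k]-\E G_n-\Pi_kG_n\|=o(\sqrt n)$, uniformly in $h$. Lemma~\ref{lem:limits} then gives the limit and the bound on $V-V_k$.

Uniqueness of $q_n$ lets us differentiate $\E G_n$ in $p$ with $q_n$ held fixed. The derivative is $-\sum_i\gamma_i$. Since $\hat G_n(\{i\})=-\sqrt{p(1-p)}\,\gamma_i$ and $\gamma_i\ge0$, parts (a) and (c) give
\[
 \frac1n\sum_i\gamma_i\longrightarrow\sqrt{\frac{\cV_1(h)}{p(1-p)}},
\]
locally uniformly in $(p,h)$. The limit is therefore $-\partial_p\phi$, and it is continuous. The maximizer $h(D)$ is unique, so the envelope theorem gives $\partial R/\partial p=-\partial_p\phi(h(D))$.
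\end{proof}

The first level is the variance that one would predict by inserting the empirical flip frequency into $R$. It is a lower bound on $V$, and it also supplies an upper bound.

\begin{theorem}[Varentropy ceiling]\label{thm:ceiling}
For every $n$ and every $0<D<1/2$, $\Var J_n\le(n-1)\nu$. At a regular $D$,
\[
 p(1-p)\Bigl(\frac{\partial R}{\partial p}\Bigr)^2\le V(D)\le p(1-p)\Lambda\frac{\partial R}{\partial p}=\sqrt{\nu V_1(D)}\le\nu,
\]
and $V(D)=\nu$ if and only if $D\le D_c$.
\end{theorem}
\begin{proof}
We have $\sum_{S\ni i}\hat G_n(S)^2=p(1-p)\E g_i^2$. Summing over $i$ and using Lemma~\ref{lem:cut} and Cauchy--Schwarz gives
\[
 \Var G_n\le p(1-p)\Lambda\sum_i\gamma_i\le\sqrt{(n-1)\nu}\;\|\Pi_1G_n\|.
\]
Since $\|\Pi_1G_n\|^2\le\Var G_n$, this proves the finite bound, and the limit gives the display. If $V=\nu$, the display forces $V_1=V$. Theorem~\ref{thm:finite} below then gives $D\le D_c$. The converse was recalled in the introduction.
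\end{proof}

Thus the full-support plateau of \cite{k} is the maximum of the variance curve at every block length.

\section{Explicit results near zero rate}\label{sec:low}
At low rate a reproduction changes sign rarely. The score then couples source symbols that are far apart, and short words miss most of its fluctuation. Define
\[
 L(D)=\frac{\sqrt{6\rho}}{(1-\rho)(1-2D)},\qquad \vartheta(t)=1-\max(1-t,0)^3.
\]

\begin{theorem}[Dispersion and type profile near zero rate]\label{thm:low}
Fix $0<p<1/2$. As $D\to1/2$ through regular distortions,
\[
 V(D)\sim\sqrt{\frac{2\rho}3}\,\frac{1-\rho}{(1+\rho)^2}\,(1-2D)^3,\qquad
 \sup_{k\ge1}\left|\frac{V_k(D)}{V(D)}-\vartheta\Bigl(\frac k{L(D)}\Bigr)\right|\longrightarrow0.
\]
\end{theorem}

Half of the variance requires an order near $0.21L(D)$. For $p=0.1$ this is $2.26/(1-2D)$, and $V(D)\sim0.0451(1-2D)^3$ nats$^2$ per symbol.

The proof solves one block of length $m=\lfloor A/h\rfloor$, with $A$ large and fixed as $h\to0$. Since $\beta=O(h)$, this block is long enough to approximate the limit. Since $h^2m\to0$, it is short enough for a Taylor expansion. In this section $C$ and $O(\cdot)$ depend only on $p$, while $O_A(\cdot)$ may also depend on $A$. Put
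\[
 \Sigma_{ij}=\rho^{|i-j|},\qquad\sigma=\frac{1+\rho}{1-\rho},\qquad b=\sum_{t\ge1}t\rho^t=\frac\rho{(1-\rho)^2}.
\]
We write $|\cdot|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

\subsection{Reduction to pair correlations}
Let $q$ be invariant under complement, and put $M_{ij}=\E_qY_iY_j$ and $m_r(x)=\E_q(hx\cdot Y)^r$. For fixed $y$, the martingale increments of $X\cdot y$ are bounded by $2/(1-\rho)$. Thus $hX\cdot y$ is sub-Gaussian with variance parameter $O_A(h)$. Expanding $Z_q=\E_q\cosh(hx\cdot Y)$ and its logarithm gives, in $L^2(P)$ and uniformly in $q$,
\begin{equation}
 \ln Z_q=\frac{m_2}2+\frac{m_4}{24}-\frac{m_2^2}8+O_A(h^3)=\frac{h^2}2X^{\mathsf T}MX+O_A(h^2).\label{eq:taylor}
\end{equation}
For $i\le j\le k\le l$, the fourth cumulant of $X_i,X_j,X_k,X_l$ is $-2\rho^{(j-i)+2(k-j)+(l-k)}$. It is summable over any three indices. For a symmetric matrix $N$ this gives
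\begin{equation}
 \Var(X^{\mathsf T}NX)=2\tr(N\Sigma)^2+O\bigl(m\max N_{ij}^2\bigr),\qquad
 \Var(X^{\mathsf T}NX)\le C|N|_F^2,\label{eq:quad}
\end{equation}
where $\tr(N\Sigma)^2$ means $\tr(N\Sigma N\Sigma)$. It also gives $\E(X\cdot y)^4=3(y^{\mathsf T}\Sigma y)^2+O(m)$. Taking expectations in \eqref{eq:taylor},
\[
 \E\ln Z_q=\frac{h^2}2\tr M\Sigma+\frac{h^4}8\Var_q(Y^{\mathsf T}\Sigma Y)-\frac{h^4}4\tr(M\Sigma)^2+O_A(h^3).
\]

We measure the roughness of $Y$ by
\[
 d(t)=\sum_{i=1}^{m-t}(1-M_{i,i+t}),\qquad\kappa=\frac1b\sum_{t\ge1}\rho^td(t).
\]
Then $\tr M\Sigma=\one^{\mathsf T}\Sigma\one-2b\kappa$. The variable $\one^{\mathsf T}\Sigma\one-Y^{\mathsf T}\Sigma Y$ lies in $[0,\sigma m]$ and has mean $2b\kappa$, so its variance is $O(m\kappa)$. Since $|M_{lj}-M_{ij}|\le1-M_{il}$, the absolute entries of $\Sigma M-\sigma M$ sum to $O(m(1+\kappa))$. Therefore
\begin{equation}
 \E\ln Z_q=\frac{h^2}2\one^{\mathsf T}\Sigma\one-h^2b\kappa-\frac{h^4\sigma^2}4|M|_F^2+O_A\bigl(h^3(1+\kappa)\bigr).\label{eq:value}
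\end{equation}

\subsection{The optimal correlation is triangular}
Now take $q=q_m$. Comparison in \eqref{eq:value} with the law on the two constant words shows that $\kappa=O_A(1)$ for small $h$.

The quantity $1-M_{ij}=\E_q|Y_i-Y_j|$ obeys the triangle inequality, so $d$ is subadditive. Hence $d(t)\le(t/s)d(s)+s\,d(1)$ for all $s\ge1$. Multiply by $s\rho^s$, sum over $s$, and use $\rho d(1)\le b\kappa$. This yields
\begin{equation}
 d(t)\le\kappa(t+C).\label{eq:sub}
\end{equation}

Let $L$ be the integer nearest to $\sqrt{6b}/(\sigma h)$, and take $A$ large enough that $m\ge2L$. As a trial law, divide the line into intervals of length $L$ with a uniform offset, and give the intervals independent fair signs. Its correlation matrix is $\Theta_{ij}=\theta(|i-j|)$, where $\theta(t)=\max(1-t/L,0)$. Its roughness is at most $m/L$. Optimality of $q_m$ and \eqref{eq:value} give
\begin{equation}
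 \frac{h^4\sigma^2}4\bigl(|M-\Theta|_F^2+2\langle\Theta,M-\Theta\rangle\bigr)\le h^2b\Bigl(\frac mL-\kappa\Bigr)+O_A(h^3).\label{eq:compare}
\end{equation}
By \eqref{eq:sub} and the identity $\sum_{t\le L}t\,\theta(t)=(L^2-1)/6$,
\[
 \langle\Theta,M-\Theta\rangle=2\sum_{t=1}^L\theta(t)\Bigl(\frac{(m-t)t}L-d(t)\Bigr)
 \ge\frac{L^2-1}3\Bigl(\frac mL-\kappa\Bigr)-CL^2-O_A(L).
\]
Our choice of $L$ makes $h^2\sigma^2(L^2-1)/6=b+O(h)$. The terms in $m/L-\kappa$ therefore cancel in \eqref{eq:compare}, leaving $h^2|M-\Theta|_F^2\le C+O_A(h)$. Put $\Psi=\tfrac12h^2X^{\mathsf T}\Theta X$. Equations \eqref{eq:taylor} and \eqref{eq:quad} give
\begin{equation}
 \|\Pi_\infty(G_m-\Psi)\|\le Ch+O_A(h^2).\label{eq:approx}
\end{equation}
The constant $C$ does not depend on $A$.

\subsection{The variance at each span}
We have $X_iX_j=\prod_{l=i}^{j-1}(\rho-\sqrt{1-\rho^2}\,\xi_l)$ for $i<j$. If $S$ has minimum $a$ and span $s$, its coefficient in $\Psi$ is therefore
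\[
 h^2\bigl(-\sqrt{1-\rho^2}\bigr)^{|S|}\rho^{s-|S|}\sum_{u=0}^{a-1}\sum_{v=0}^{m-a-s}\rho^{u+v}\theta(s+u+v).
\]
The double sum vanishes for $s\ge L$. Otherwise it equals $\theta(s)/(1-\rho)^2$ up to $O(1/L+\rho^a+\rho^{m-a-s})$. For $s\ge2$, summing $(1-\rho^2)^{|S|}\rho^{2(s-|S|)}$ over the sets with given $a$ and $s$ gives $(1-\rho^2)^2$. Thus, uniformly in $1\le k\le\infty$,
\[
 \frac{\|\Pi_k\Psi\|^2}m=h^4\sigma^2\Bigl[\sum_{s\le\min(k,L)}\Bigl(1-\frac sm\Bigr)\theta(s)^2+O(1)\Bigr]
 =v_h\Bigl[\vartheta\Bigl(\frac kL\Bigr)+O\Bigl(\frac1A+h\Bigr)\Bigr],
\]
where $v_h=h^4\sigma^2L/3$ has order $h^3$. Lemma~\ref{lem:limits}(a) and \eqref{eq:approx} contribute errors $O(h/\sqrt m)=O(\sqrt{v_h/A})$ and $O_A(h^{5/2})$ to the standard deviation. Hence
\[
 \limsup_{h\to0}\ \sup_{1\le k\le\infty}\Bigl|\sqrt{\cV_k(h)/v_h}-\sqrt{\vartheta(k/L)}\Bigr|\le C/\sqrt A.
\]
The left side does not involve $A$, so it is zero.

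Finally we return to the distortion. The mean bound in Lemma~\ref{lem:cut} gives $\E G_m\le m\phi(h)\le\E G_m+\beta^2/2$. With $A$ fixed, \eqref{eq:value} now gives $\phi(h)=\sigma h^2/2+O(h^3)$. By \eqref{eq:delta}, $h(D)\to0$ as $D\to1/2$. Since $1-2D$ is a subgradient of the convex function $\phi$ at $h(D)$, we obtain $1-2D\sim\sigma h(D)$. Then $L\sim L(D)$ and $v_h\sim\sqrt{6b}\,(1-2D)^3/(3\sigma^2)$. This proves Theorem~\ref{thm:low}.\qed

\section{When a finite order suffices}\label{sec:finite}
Theorem~\ref{thm:low} leaves room for the hierarchy to stop exactly at some large order. We now examine that possibility at a fixed distortion.

\begin{theorem}[Exactness of finite orders]\label{thm:finite}
Let $D$ be regular. For $k=1,2,3$, we have $V_k(D)=V(D)$ if and only if $D\le D_c$. There is an absolute constant $c_0>0$ such that $V_k(D)<V(D)$ for every finite $k$ in each of the following cases:
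\begin{enumerate}
\item[(i)] $p\le1/4$ and $D(1-D)>p^2$;
\item[(ii)] $p>1/4$ and $1-2D\le c_0\sqrt\rho$.
\end{enumerate}
\end{theorem}

The boundary in (i) is the three-symbol full-support threshold of \cite[Thm.~3]{k}. For $p=0.1$ it is $D=0.0101$, compared with $D_c=0.0031$.

The proof begins by converting an equality of variances into exact structure. Below, $\asymp$ means that a ratio is bounded above and below by positive constants independent of the words and their length $m$.

\begin{proposition}[Local structure]\label{prop:local}
Suppose $\cV_k(h)=\cV_\infty(h)$ for some $h>0$ and finite $k$. There is a stationary pair $(X,Y)$ with law $\pi$, invariant under complementing both processes, with $X\sim P$ and the following properties. Let $q$ be the law of $Y$. Let $X'$, with law $\mu$, be the output of a binary symmetric channel with crossover $\delta$ and input $Y$.
\begin{enumerate}
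\item[(a)] $X'$ is a Markov chain of order $k$ with positive transition probabilities.
\item[(b)] Given $X$, the law of $Y_I$ on a finite set $I$ depends only on the symbols within distance $k$ of $I$. For two such sets at distance greater than $k$, the corresponding reproductions are conditionally independent.
\item[(c)] The values $c(y)=\E[e^{hX\cdot y}/Z_q(X)]$ are bounded over all words $y$. If $q(y)>0$, then $\pi(x\mid y)\asymp P(x)e^{hx\cdot y}/Z_q(x)$ and $\E[X_iy_i\mid Y_1^m=y]\ge z$.
\end{enumerate}
\end{proposition}
Appendix~\ref{app:local} gives the proof. Note that $\mu(x)=Z_q(x)/(2\cosh h)^m$, and that $Z_q\ge1$ by symmetry.

\subsection{Weights of periodic paths}\label{sec:periodic}
Assume $V_k(D)=V(D)$ and apply the proposition at $h=h(D)$. By (b), the conditional probability of a word of $X'$ given $X$ is a local function of $X$, and distant words are conditionally independent. The source transition matrix has eigenvalues $1$ and $\rho$. Hence, for words $a,a'$ of length $k$ and all large $n$,
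\[
 \Prb\{X'^{\,k}_1=a,\ X'^{\,n+k}_{n+1}=a'\}=\mu(a)\mu(a')+\rho^n\alpha(a)\alpha'(a'),
\]
where $\alpha$ and $\alpha'$ are odd under complement.

Let $\cP$ be the transition matrix of $X'$ on words of length $k$. It commutes with the complement operator $\mathcal C$. For large $n$, the display shows that $\cP^n$ maps even functions to constants. On odd functions it is $\rho^n$ times a fixed operator of rank at most one. The nonzero eigenvalues of $\cP$ are therefore $1$ on the even subspace and $\rho$, with multiplicity $\epsilon\in\{0,1\}$, on the odd subspace. It follows that for \emph{every} $n\ge1$,
\[
 \tr\cP^n=1+\epsilon\rho^n,\qquad\tr(\cP^n\mathcal C)=1-\epsilon\rho^n.
\]

For a flip word $B\in\{0,1\}^n$, take either path whose flips repeat $B$ periodically. Let $w(B)$ be the product of $n$ successive transition probabilities of $\mu$ along that path. The two traces sum over periodic and antiperiodic paths, so
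\begin{equation}
 \sum_{|B|\text{ even}}w(B)=\frac{1+\epsilon\rho^n}2,\qquad
 \sum_{|B|\text{ odd}}w(B)=\frac{1-\epsilon\rho^n}2.\label{eq:trace}
\end{equation}
Put $p'=(1-\epsilon\rho)/2$, which is $p$ or $1/2$. The symmetric chain with flip probability $p'$ satisfies the same identities. Solving them successively for $n=1,2,3$ shows that $\mu$ and this chain give equal weights to
\begin{equation}
 B=0,\quad1,\quad01,\quad001,\quad011.\label{eq:five}
\end{equation}
In particular $w(0)=1-p'$ and $w(1)=p'$.

\subsection{Proof of Theorem~\ref{thm:finite}}
\paragraph{Orders at most three.}
By monotonicity we may take $k=3$. The log transition probability of $\mu$ is a function of three flips. It is thus a function on the eight edges of the de Bruijn graph whose four vertices are pairs of flips. The cycle space has dimension five, and the cycles in \eqref{eq:five} form a basis. The log transition probabilities of $\mu$ and of the chain with parameter $p'$ therefore differ by a telescoping term. Their word probabilities have bounded ratio, so the two ergodic laws coincide.

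If $p'=1/2$, then $Z_q$ is constant on words of each length. By (c), the output of the binary symmetric channel with input $X$ has word probabilities at most $C2^{-m}$. This output is then a sequence of independent fair signs, although its lag-one correlation is $z^2\rho>0$. Hence $p'=p$, and the source itself is the output of a binary symmetric channel with crossover $\delta$. This requires $\delta\le D_c$ \cite{gray}, \cite[Prop.~5]{k}. By \eqref{eq:delta}, $D\le D_c$. Conversely, $V_1=V$ for $D\le D_c$ because $J_n$ is affine in the number of flips.

\paragraph{Arbitrary order with $p'=p$.}
The alternating word has $\mu$-probability $\asymp p^m$. Since $Z_q\ge1$, we obtain
\[
 p\ge\frac1{2\cosh h}=\sqrt{\delta(1-\delta)}\ge\sqrt{D(1-D)}.
\]
This contradicts (i). It is equivalent to $(1-2D)^2\ge\rho(2-\rho)$ at the two ends, so it also contradicts (ii) when $c_0\le1$.

\paragraph{Arbitrary order with $p'=1/2$.}
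We first show that every alternating word has positive $q$-probability. The inverse of the binary symmetric channel has entries $(1+xy/z)/2$. Define
\[
 \cP_y(a,a')=\cP(a,a')(1+a'_ky/z)/2.
\]
The $(a,a')$ entry of $\cP_{y_1}\cdots\cP_{y_{m+k}}$ is a multiple of
\[
 \Prb\{X'^{\,0}_{1-k}=a,\ Y_1^m=y_1^m,\ X'^{\,m+k}_{m+1}=a'\}.
\]
If an alternating word had probability zero, $\cP_+\cP_-$ would be nilpotent. Its trace, however, is a sum over the four paths of period two. Each has weight $1/4$, and the inverse-channel factors sum to one. The trace is $1/4$, which proves the claim.

In case (i), use the constant word $\one$. It satisfies $Z_q(\one)\asymp\cosh^mh$, while $P(\one)e^{hm}/Z_q(\one)\le c(\one)\le C$. Hence $(1-p)(1+z)\le1$, and $z\le1/3$. For an alternating $y$, Jensen's inequality and (c) give
\[
 e^{hzm}\le\E[e^{hX\cdot y}\mid Y_1^m=y]\le C\,\E_Pe^{2hX\cdot y}.
\]
The growth rate on the right is the top eigenvalue of a two-state transfer matrix. Therefore
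\begin{align*}
 z^2\le hz&\le\ln\Bigl(p\cosh2h+\sqrt{(1-p)^2+p^2\sinh^22h}\Bigr)\\
 &\le\frac{2pz^2}{1-z^2}+\frac{2p^2z^2}{(1-p)(1-z^2)^2}\le\frac{99}{128}z^2,
\end{align*}
which is impossible.

In case (ii), summing the posterior in (c) shows that $c(y)$ is bounded below on alternating words. Appendix~\ref{app:gauss} shows that this is incompatible with the upper bound in (c) when $c_0$ is small.\qed

\subsection{Consequence for type covering}
Among stationary sources with a given single-letter law, the memoryless source is the hardest to compress. Among sources with the law of our chain on $k+1$ symbols, the chain has the largest entropy rate. It need not have the largest rate--distortion function.

\begin{theorem}[Failure of type covering]\label{thm:cover}
Let $D$ be regular and suppose $V_k(D)<V(D)$. There is a stationary ergodic source $Q$ with the same law as $P$ on $k+1$ consecutive symbols and with $R_Q(D)>R(D)$. Consequently there are order-$k$ type classes, with normalized counts converging to that law, that cannot be covered by fewer than $e^{n(R_Q(D)-o(1))}$ Hamming balls of radius $nD$.
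\end{theorem}
\begin{proof}
Fix $h=h(D)$. Some finite $m$ has $\cV_m>\cV_k$. By Lemma~\ref{lem:limits}, there is a shape $S$ with span $s>k$ and $|a_n(S)|\ge a>0$ for infinitely many $n$. For such an $n$, take $N=\lfloor(n-1)/s\rfloor$ disjoint translates $S_j$ inside the block, and put
\[
 W=\prod_{j=1}^N(1+\theta\chi_{S_j}),\qquad\theta=-\operatorname{sign}(a_n(S))\,t/\sqrt N,\qquad0<t\le1.
\]
For large $n$ this is a positive probability density. Its terms of degree at least two in $\theta$ have squared norm at most $e^{t^2}-1-t^2\le t^4$. Lemma~\ref{lem:limits}(c) and $\Var G_n\le n\nu$ give
\[
 \E[WG_n]-\E G_n\le-ta\sqrt N+2\beta t+t^2\sqrt{n\nu}\le-c\sqrt n
\]
for a small fixed $t$, some $c>0$, and large $n$. The relative entropy of $WP$ from $P$ is at most $\ln\E W^2\le1$. The entropy variational inequality and $\E[Z_q/Z_{q_n}]\le1$ now give, for every $q$,
\begin{equation}
 \E[W\ln Z_q]\le\E G_n-c\sqrt n+1.\label{eq:harder}
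\end{equation}

Construct $Q$ from independent blocks of $n-1$ flips with density $W$, each followed by one independent Bernoulli$(p)$ flip. Use a fair initial sign and a uniform shift modulo $n$. The extra flips make the signs at block boundaries mixing, so $Q$ is ergodic. Every nonconstant term in the density of the flips has span greater than $k$. Any $k$ consecutive flips thus retain their law.

The entropy of a concatenation of blocks is less than the sum of their entropies by at most $\ln2$ per block. As in \cite{wz}, the mutual information of any channel is then at least the sum of the block informations minus $\ln2$ per block. Revealing the shift has bounded total cost. Writing $\phi_Q$ for the analogue of $\phi$, \eqref{eq:harder} gives
\[
 \phi_Q(h)\le\frac{\E G_n-c\sqrt n+1+\ln2}n<\phi(h)
\]
for a sufficiently large $n$, which we fix. Hence $R_Q(D)\ge h(1-2D)-\phi_Q(h)>R(D)$.

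Under $Q$, the normalized counts converge to the common law. Covering each of the polynomially many typical classes gives a code for $Q$ with mean distortion at most $D+o(1)$. The converse source coding theorem gives the stated size for at least one class.
\end{proof}

In particular, covering of ordinary Markov types at the rate of the chain fails at every regular $D>D_c$.

\section{What remains for the type hierarchy}
We have not decided whether $V_k=V$ can occur with $k\ge4$ for $D>D_c$ outside the two ranges of Theorem~\ref{thm:finite}. For $p\le1/4$ the undecided interval is
\[
 D_c<D\le\frac{1-\sqrt{1-4p^2}}2.
\]
The proof shows that an exception there would have $p'=p$. Its chain $\mu$ would differ from the source while satisfying \eqref{eq:trace} with $\epsilon=1$ at every period. We expect that no such optimum exists.

Theorem~\ref{thm:cover} has no converse here, so we do not assert that type covering holds up to $D_c$. Our arguments also rely on complement symmetry and do not cover biased chains.

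\appendix
\section{Conditioning on the type}\label{app:types}
Fix $m>k$. Lemma~\ref{lem:limits} gives $\|G_n-\E G_n-\Phi_{n,m}\|\le2\beta+\beta\sqrt{n/m}$, and the coefficients of $\Phi_{n,m}$ are bounded uniformly in $h$ and $n$. If $\spn S\le k$, then $N_S$ is a function of $T_k$ up to a bounded error. It therefore suffices to prove
\[
 \|\E[N_S\mid T_k]\|=o(\sqrt n)\qquad\text{when }\spn S>k,
\]
and then to let $m$ grow.

Up to a bounded error, $N_S$ is the sum of its parts in the two halves of the path. By reversibility we need only treat the first part $N'$. Since $\E N'^4=O(n^2)$, interpolation reduces the claim to $\E[N'f_n(T_k)]=o(\sqrt n)$ for arbitrary functions $|f_n|\le1$.

Let $T'$ be the count vector of the first half, and let $e$ record the first and last $k$ symbols of that half. Conditional on the first half, the mean of $f_n(T_k)$ is a function $\tilde f_n(e,T')$. We claim that, for counts attainable with the same $e$,
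\begin{equation}
 |\tilde f_n(e,t)-\tilde f_n(e,t')|\le C|t-t'|/\sqrt n.\label{eq:lip}
\end{equation}

Consider pairs of words of equal length that agree in their first $k$ and last $k$ symbols. The differences of their count vectors generate a subgroup of $\mathbb Z^{2^{k+1}}$. Finitely many such differences $v_j$ generate it, and every element $v$ is an integer combination of them with coefficients $O(|v|)$.

For one generator, divide the second half into slots whose length is that of its two words. Condition on everything except which word appears in the slots containing one of the two. By the Markov property, the remaining choices are independent with fixed odds. Each choice changes the total count by $\pm v_j$. The number of these slots is linear in $n$, except with exponentially small probability. A binomial law with that many trials changes by $O(n^{-1/2})$ in total variation under a unit shift. The same holds for a shift of the count by $v_j$, and the triangle inequality proves \eqref{eq:lip}.

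Extend $\tilde f_n(e,\cdot)$ to a bounded Lipschitz function of $(T'-\E T')/\sqrt n$. Any subsequence has a further subsequence on which these extensions converge locally uniformly. By the central limit theorem for finite Markov chains, $(T'-\E T',N')/\sqrt n$ has a Gaussian limit. The limit is independent of $e$, because deleting $n^{1/4}$ symbols from each end does not affect it.

Every translate of $\chi_S$ is orthogonal to every function of $k+1$ consecutive symbols. Indeed, the even part of such a function has span at most $k$, and its odd part is orthogonal by symmetry. The two Gaussian limits are thus independent. Uniform integrability gives $\E[N'\tilde f_n]/\sqrt n\to0$.\qed

\section{Proof of the local structure}\label{app:local}
\paragraph{A stationary limit.}
View $\pi_n$ from a uniformly chosen site and take a subsequential weak limit $\pi$. It is stationary, invariant under complement, and has source marginal $P$. Write $x^A$ for $x$ with the signs on $A$ reversed, and $\nabla_Af=f(x^A)-f(x)$. On any window, $\pi_n$ satisfies
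\begin{equation}
 \pi(x^i,y)\le e^{2\Lambda+4h}\pi(x,y),\qquad
 \sum_x\pi(x,y)e^{hx\cdot(y'-y)}\le q(y)\quad\text{for all }y'.\label{eq:linear}
\end{equation}
The first bound uses $|\nabla_iG_n|\le2h$. The second is \eqref{eq:kkt}, summed over the reproduction outside the window. Both are linear in the law, so they pass to $\pi$. The second gives $\E[X_iy_i\mid Y_1^m=y]\ge z$, as in Section~\ref{sec:setup}.

The functional $H(X\mid Y)+h\,\E X\cdot Y$ is concave in the joint law and subadditive over windows. Under $\pi_n$ it equals $H(X_1^n)+\E G_n$. Its value under $\pi$ on $m$ sites is therefore at least $m(\bar H+\phi(h))$, where $\bar H$ is the source entropy rate. Since $H(X_1^m)\le m\bar H+\ln2$,
\[
 h\,\E X_1^m\cdot Y_1^m-I(X_1^m;Y_1^m)\ge\E G_m-\ln2.
\]
Consequently
\[
 U'_m=\ln\frac{\pi(x,y)}{q(y)P(x)e^{hx\cdot y-G_m(x)}}
\]
has mean at most $\ln2$. By \eqref{eq:kkt} it also satisfies $\E e^{-U'_m}\le1$. Thus $\E|U'_m|$ is bounded.

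The hypothesis and Lemma~\ref{lem:limits} give $\|G_m-\E G_m-\Phi_{m,k}\|\le5\beta$. Let $U_m$ be obtained from $U'_m$ by replacing $G_m$ with $\E G_m+\Phi_{m,k}$. This sequence is tight. Restrict $m$ to a subsequence on which the finitely many coefficients $a_m(S)$ converge, and let $\Phi$ be the additive functional with the limiting coefficients. Each of its terms involves at most $k+1$ consecutive symbols.

\paragraph{Tightness determines the conditional law.}
By \eqref{eq:linear}, reversing $x_i$ changes $\pi$ by a density $r_i$ that is bounded above and below. Put
\[
 \eta_i=\ln r_i-\nabla_i(\ln P+hx\cdot y-\Phi).
\]
The differences on the right are local functions, so $(\eta_i)$ is bounded and stationary. The ratio $\pi(x^i,y)/\pi(x,y)$ on a window is the conditional expectation of $r_i$ given that window. Martingale convergence gives
\begin{equation}
 \frac1m\sum_{i=1}^m\E|\nabla_iU_m-\eta_i|\longrightarrow0.\label{eq:grad}
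\end{equation}
Reversing $x_i$ changes the sign of $\eta_i$. A change of variables then shows that, for bounded $f$,
\begin{equation}
 \E[\eta_i\nabla_if]=-\E[f\,\eta_i(1+r_i)].\label{eq:parts}
\end{equation}

A shift-invariant event agrees almost surely with an event that does not involve site $i$, and reversing $x_i$ preserves null sets. Taking $f$ to be its indicator shows that $\eta_i(1+r_i)$ has conditional mean zero given the invariant events. By the ergodic theorem, $m^{-1}\sum_{i\le m}\eta_i(1+r_i)\to0$ in $L^1$. Now take $f=\arctan U_m$ in \eqref{eq:parts}, average over $i$, and use \eqref{eq:grad}. We obtain
\[
 \frac1m\sum_{i=1}^m\E\bigl[\eta_i\bigl(\arctan(U_m+\eta_i)-\arctan U_m\bigr)\bigr]\longrightarrow0.
\]
The integrand is nonnegative. It is bounded away from zero when $|U_m|$ is bounded and $|\eta_i|$ is bounded away from zero. Tightness therefore forces $\eta_i=0$ almost surely. By composition, the density for reversing any finite set $A$ is
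\begin{equation}
 r_A=\exp\nabla_A(\ln P+hx\cdot y-\Phi).\label{eq:gibbs}
\end{equation}

\paragraph{The forward channel.}
The source marginal gives $\E[r_A\mid X]=\exp\nabla_A\ln P$. Hence
\[
 \E\Bigl[\prod_{i\in A}e^{-2hX_iY_i}\Bigm|X\Bigr]=e^{\nabla_A\Phi(X)}.
\]
For fixed $X_I$, the products with $A\subseteq I$ span all functions of $Y_I$. The right side depends only on symbols within distance $k$ of $A$, and it factors over sets at distance greater than $k$. This proves (b).

\paragraph{The Markov property and the column values.}
For a finite word, let $\Phi(x)$ be the sum of the terms inside it. Equation~\eqref{eq:gibbs} determines the law of $X_1^m$ given all other variables. Boundary terms are bounded, so for $q(y)>0$,
\[
 \pi(x\mid y)\asymp\frac{P(x)e^{hx\cdot y-\Phi(x)}}{b(y)},\qquad b(y)=\sum_xP(x)e^{hx\cdot y-\Phi(x)}.
\]
The second inequality in \eqref{eq:linear} gives $b(y')\le Cb(y)$ for all $y'$. Thus $b(y)\asymp b_m:=\max_{y'}b(y')$ on the support of $q$. Multiplying by $q(y)$ and summing over $y$ yields
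\[
 Z_q(x)\asymp b_me^{\Phi(x)}.
\]
This proves the posterior estimate in (c), and gives $c(y)\asymp b(y)/b_m\le1$ for every $y$.

By the Perron--Frobenius theorem, the normalized weights $e^{\Phi(x)}$ are comparable to the word probabilities of a stationary chain of order $k$ with positive transitions. The stationary law $\mu$ is absolutely continuous with respect to this ergodic chain, and so equals it. This proves (a).\qed

\section{Alternating words at small multipliers}\label{app:gauss}
Assume $\rho<1/2$ and $h\le1/2$, and let $G=\ln Z_q$ on $m$ sites. Let $\Gamma$ be a centered Gaussian vector with covariance $\Sigma$. We first show that, for $\theta\in[-h,h]^m$,
\begin{equation}
 \bigl|\ln\E e^{\theta\cdot X-G(X)}-\ln\E e^{\theta\cdot\Gamma-G(\Gamma)}\bigr|\le C_1m(\rho h^3+h^4),\label{eq:lind}
\end{equation}
with an absolute constant $C_1$.

Write $X=\sum_j\varepsilon_jv_j$, where $\varepsilon_1=X_1$, $\varepsilon_j=X_j-\rho X_{j-1}$, and $v_j=(0,\ldots,0,1,\rho,\rho^2,\ldots)$. Then $|v_j|_1\le2$ and $|\varepsilon_j|\le2$. Given the past, $\varepsilon_j$ has mean zero, a deterministic variance at most one, and third moment at most $2\rho$ in absolute value. Replace these innovations, from last to first, by independent Gaussians with the same variances.

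At each step, condition on the other variables. The integrand has the form $F(t)=\exp[\theta\cdot(a+tv_j)-G(a+tv_j)]$. Derivatives of $G$ along $v_j$ are cumulants of a variable bounded by $2h$. Hence
\[
 F(t)\ge F(0)e^{-4h|t|},\qquad|F^{(r)}(t)|\le Ch^rF(0)e^{4h|t|}\quad(r\le4).
\]
Taylor's theorem shows that the replacement changes the expectation by a factor $\exp O(\rho h^3+h^4)$. Multiplying these factors proves \eqref{eq:lind}.

The function $e^{-G}$ is even and log-concave. Anderson's inequality \cite{anderson} states that translating a centered Gaussian vector cannot increase the mean of such a function. Therefore
\[
 \E e^{\theta\cdot\Gamma-G(\Gamma)}=e^{\theta^{\mathsf T}\Sigma\theta/2}\,\E e^{-G(\Gamma+\Sigma\theta)}
 \le e^{\theta^{\mathsf T}\Sigma\theta/2}\,\E e^{-G(\Gamma)}.
\]
Averaging the bound $c(y)\le C$ over uniform $y$ gives $\cosh^mh\;\E e^{-G(X)}\le C$. Apply \eqref{eq:lind} at $\theta=hy$ and at $\theta=0$. For an alternating word, $y^{\mathsf T}\Sigma y=m/\sigma+O(1)$, and so
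\[
 \limsup_{m\to\infty}\frac1m\ln c(y)\le\frac{h^2}{2\sigma}-\ln\cosh h+2C_1(\rho h^3+h^4)
 \le-\frac{\rho h^2}2+C_2(\rho h^3+h^4),
\]
with $C_2$ absolute. In case (ii) of Theorem~\ref{thm:finite}, \eqref{eq:delta} gives $h\le2c_0\sqrt\rho$ for small $c_0$. The right side is negative once $c_0$ is a sufficiently small absolute constant. Thus $c(y)\to0$ along alternating words, as required.\qed

\end{document}
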